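\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,mathpazo}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf The Shapley Group Value without Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley group value of a set of players is the Shapley value of the single player into which the set is merged. Flores, Molina and Tejada characterized it by linearity, a null player property, coalitional balanced contributions and a condition on pure bargaining games. We prove that, on the class of all TU games over an infinite universe of players, it is the only group value that satisfies coalitional balanced contributions, coherence and the dummy group property. No linearity, symmetry or monotonicity is assumed. The result follows from a complete description of the group values that satisfy coalitional balanced contributions and the dummy group property: each of them is additive, apart from one explicit term governed by an arbitrary real function. Adding positivity to these two properties leaves exactly the semivalues of the merged player, and the original condition on pure bargaining games then selects the Shapley group value.
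\end{abstract}

\section{Introduction}

The value of Shapley (1953) was first characterized by means of additivity, and two of its best known later characterizations do without that axiom. Young (1985) uses strong monotonicity instead. Myerson (1980) needs only efficiency and balanced contributions, a property which amounts to the existence of a potential (Hart and Mas-Colell, 1989; Calvo and Santos, 1997).

To evaluate a group of players, one may merge it into a single player, as in Derks and Tijs (2000), and take the Shapley value of that player. Marichal, Kojadinovic and Fujimoto (2007) introduced this index as a generalized value and studied it axiomatically, together with generalized semivalues. Flores, Molina and Tejada (2014, 2019) call it the {\em Shapley group value} in the first of their papers. Their main theorem (2014, Theorem 2) states that it is the only group value with four properties: null player, linearity, coalitional balanced contributions, and symmetry over pure bargaining games. They point out that, in contrast with Myerson's theorem, they had to assume linearity in addition to balanced contributions. The most recent characterization known to us is due to K\k{e}pczy\'nski and Skibski (2026). It uses linearity, symmetry, weak monotonicity, null player out, dummy player, efficiency for singletons, and the dummy coalition axiom. Linearity or additivity is an assumption in every characterization of this value that we know.

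In this paper we derive linearity instead of assuming it. We keep coalitional balanced contributions, and we add the dummy coalition axiom of Marichal {\it et al.} (2007), here called the {\em dummy group} property: a group that brings exactly its own worth to every coalition of outsiders is valued at that worth. Working with all TU games over an infinite universe of players, we obtain the following results.
\begin{enumerate}[$(i)$]
\item We determine all group values with these two properties (Theorem \ref{classification}). They are additive except for one explicit term, and they depend only on what one player receives in pure bargaining games.
\item Those which also satisfy positivity are exactly the semivalues, in the sense of Dubey, Neyman and Weber (1981), of the merged player (Theorem \ref{semivalues}).
\item The Shapley group value is the only one of them that is coherent, that is, for which the individual values add up to the value of the grand coalition. Coherence can be replaced by equal division in all pure bargaining games, or by positivity and the pure bargaining axiom of Flores {\it et al.} (Theorem \ref{main}).
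\end{enumerate}
The first statement in $(iii)$ is an analogue for groups of Myerson's theorem. It implies the characterization of K\k{e}pczy\'nski and Skibski, because their other axioms imply coalitional balanced contributions (Remark \ref{comparison}). We also obtain two characterizations without linearity that use only properties listed by Flores {\it et al.} (Corollary \ref{strong}).

Section \ref{notation} fixes the notation and explains the difficulty. Section \ref{characterization} states the properties and proves the three theorems from a result on potentials, which is established in Section \ref{potentials}. Section \ref{conclusions} contains some final comments, and the Appendix shows that the axioms of Theorem \ref{main} are independent.

\section{Motivation and notation}
\label{notation}

Players are taken from $\mathcal U=\{1,2,\dots\}$. A {\em game} is a pair $(N,v)$, where $N\subset\mathcal U$ is finite and non-empty and $v:2^N\to\R$ satisfies $v(\emptyset)=0$. The class of all games is $\G$. For $M\subseteq N$ we denote the subgame on $M$ by $(M,v)$. The cardinalities of $N,M,C,R,S,T$ are $n,m,c,r,s,t$, and we often write $i$ for $\{i\}$.

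The unanimity game $u_T$ gives worth $1$ to the supersets of $T$ and $0$ to the other coalitions. The games $(N,xu_N)$, $x\in\R$, are the {\em pure bargaining games}. Every game has a unique expansion $v=\sum_{\emptyset\ne T\subseteq N}d_v(T)u_T$, and the {\em dividend} $d_v(T)$ depends only on $(T,v)$. The zero-normalization of $v$ is
$$
\bar v(S)=v(S)-\sum_{i\in S}v(i).
$$
A game is {\em monotonic} if $v(S)\le v(T)$ whenever $S\subseteq T$.

A non-empty $C\subseteq N$ is a {\em dummy group} of $(N,v)$ if $v(S\cup C)=v(S)+v(C)$ for every $S\subseteq N\setminus C$. We speak of a dummy player if $c=1$ and of a dummy pair if $c=2$. A dummy player with zero worth is {\em null}. The games $v$ and $\bar v$ have the same dummy groups, $N$ is always a dummy group, and a dummy group remains so in every subgame that contains it.

For a function $V:\G\to\R$ and disjoint sets $C\neq\emptyset$ and $R$, put
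$$
\Delta_RV(C,v)=\sum_{S\subseteq R}(-1)^{r-s}\,V(C\cup S,v).
$$
By inclusion and exclusion,
\begin{equation}
V(M,v)=\sum_{\emptyset\neq T\subseteq M}\alpha(T,v)\ \text{ for all }M
\quad\Longrightarrow\quad
\Delta_RV(C,v)=\sum_{\substack{R\subseteq T\subseteq C\cup R\\ T\neq\emptyset}}\alpha(T,v).
\label{mobius}
\end{equation}
In the same way,
\begin{equation}
\sum_{S\subseteq R}(-1)^{r-s}\bigl(v(S\cup C)-v(S)\bigr)=\sum_{\emptyset\ne A\subseteq C}d_v(A\cup R).
\label{dividends}
\end{equation}
In particular, both sides of \eqref{dividends} vanish if $R\ne\emptyset$ and $C$ is a dummy group of $(C\cup R,v)$.

A {\em group value} $\xi$ assigns a real number $\xi(C;N,v)$ to every game $(N,v)$ and every $C\subseteq N$, with $\xi(\emptyset;N,v)=0$. The {\em Shapley group value} is given, for $C\neq\emptyset$, by
\begin{equation}
\phi^g(C;N,v)=\sum_{S\subseteq N\setminus C}\frac{s!\,(n-c-s)!}{(n-c+1)!}\bigl(v(S\cup C)-v(S)\bigr)
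=\sum_{\substack{T\subseteq N\\ T\cap C\ne\emptyset}}\frac{d_v(T)}{|T\setminus C|+1}.
\label{shapley}
\end{equation}
These are the two usual expressions for the Shapley value of the merged player.

The reason why Myerson's argument does not carry over to groups is the following. Once all proper subgames have been evaluated, balanced contributions determines the value of the groups up to one constant for each group size (Proposition \ref{cbc}). Efficiency settles the sizes $1$ and $n$, and says nothing about the others. The dummy group property does not settle them directly either, since a generic game has no dummy group other than $N$. Our method is to embed the given game in a larger one that has many dummy groups.

\section{The Shapley group value: axiomatic characterization}
\label{characterization}

\subsection*{Properties}

Each of the following conditions on a group value $\xi$ is required for all games in $\G$.
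\begin{itemize}
\item {\it $G$-coalitional balanced contributions} ($G$-CBC): for $C\subseteq N$ and distinct $i,j\in N\setminus C$, the quantity
$$
\bigl(\xi(C\cup i;N,v)-\xi(C;N,v)\bigr)-\bigl(\xi(C\cup i;N\setminus j,v)-\xi(C;N\setminus j,v)\bigr)
$$
does not change when $i$ and $j$ are interchanged.
\item {\it $G$-dummy group}: $\xi(C;N,v)=v(C)$ if $C$ is a dummy group.
\item {\it $G$-coherence}: $\sum_{i\in N}\xi(i;N,v)=\xi(N;N,v)$.
\item {\it $G$-symmetry over pure bargaining games} ($G$-SPB): $\xi(C;N,u_N)=1/(n-c+1)$ for $C\ne\emptyset$.
\item {\it $G$-equal split}: $\xi(i;N,xu_N)=x/n$ for all $i\in N$ and $x\in\R$.
\item {\it $G$-positivity}: $\xi(C;N,v)\ge0$ if $v$ is monotonic.
\item {\it $G$-dummy player}: $\xi(C\cup i;N,v)=\xi(C;N,v)+v(i)$ if $i\notin C$ is a dummy player. {\it $G$-null player} requires this only for null players.
\item {\it $G$-strong monotonicity}: $\xi(C;N,v)\le\xi(C;N,w)$ if $v(S\cup C)-v(S)\le w(S\cup C)-w(S)$ for all $S\subseteq N\setminus C$.
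\item {\it $G$-linearity}: $\xi(C;N,v)$ is linear in $v$.
\end{itemize}

All of these except $G$-dummy group and $G$-equal split are taken from Flores {\it et al.} (2014), who show that $\phi^g$ satisfies them. The remaining two follow for $\phi^g$ from \eqref{shapley}. Note that $G$-equal split concerns single players only, and is implied by $G$-SPB and $G$-linearity.

We begin with the general solution of $G$-CBC. It extends to groups the representation of a value with balanced contributions by a potential.

\begin{proposition}
\label{cbc}
For a group value $\xi$, the following are equivalent.
\begin{enumerate}[$(a)$]
\item $\xi$ satisfies $G$-CBC.
\item There are numbers $\alpha_k(T,v)$, $1\le k\le t$, depending only on $k$ and the game $(T,v)$, such that
\begin{equation}
\xi(C;N,v)=\sum_{T\subseteq N,\ T\cap C\ne\emptyset}\alpha_{|T\cap C|}(T,v).
\label{alpha}
\end{equation}
\item There are functions $V_0,V_1,\ldots$ on $\G$, with $V_r=0$ on games of at most $r$ players, such that
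\begin{equation}
\xi(C;N,v)=\sum_{R\subseteq N\setminus C}\Delta_RV_r(C,v)\qquad(C\ne\emptyset).
\label{layers}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Assume $(b)$ and put $\alpha_0=0$. The quantity in $G$-CBC equals
$$
\sum_{\{i,j\}\subseteq T\subseteq N}\bigl(\alpha_{|T\cap C|+1}(T,v)-\alpha_{|T\cap C|}(T,v)\bigr),
$$
which is symmetric in $i$ and $j$. This gives $(a)$.

Assume $(a)$, and suppose that the $\alpha_k$ have been defined, so that \eqref{alpha} holds, for games with fewer than $n$ players. Let $\zeta$ be the group value defined by \eqref{alpha} with zero coefficients for all larger games. Then $\eta=\xi-\zeta$ satisfies $G$-CBC and vanishes on games with fewer than $n$ players. So $\eta(C\cup i;N,v)=\eta(C\cup j;N,v)$ in every $n$-person game, for all $i,j\notin C$. Hence $\eta(C;N,v)$ depends on $C$ only through $c$, and we call it $\alpha_c(N,v)$. This proves $(b)$ by induction.

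Finally, by M\"obius inversion, the formula $V_r(M,v)=\sum_{T\subseteq M,\,t>r}\alpha_{t-r}(T,v)$ is a bijection between the families in $(b)$ and those in $(c)$. By \eqref{mobius}, $\Delta_RV_r(C,v)$ is the sum of the terms of \eqref{alpha} with $T\setminus C=R$. So $(b)$ and $(c)$ are equivalent.
\end{proof}

\begin{definition}
Let $r\ge1$. A function $V:\G\to\R$ is an {\em $r$-potential} if it vanishes on games with at most $r$ players, and $\Delta_RV(C,v)=0$ whenever $R$ is a set of $r$ players disjoint from $C$ and $C$ is a dummy group of $(C\cup R,v)$.
\end{definition}

The $r$-potentials form a vector space. Call $\lambda:\R\to\R$ {\em additive} if $\lambda(x+y)=\lambda(x)+\lambda(y)$ for all $x,y$. The next result is the main step, and Section \ref{potentials} is devoted to its proof.

\begin{proposition}
\label{key}
The $1$-potentials are the functions $V(M,v)=F(\bar v(M))$, where $F:\R\to\R$ is arbitrary with $F(0)=0$. For $r\ge2$, the $r$-potentials are the functions
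\begin{equation}
V(M,v)=\sum_{T\subseteq M,\ t>r}\lambda(d_v(T)),
\label{addpot}
\end{equation}
where $\lambda$ is additive.
\end{proposition}

\begin{theorem}
\label{classification}
A group value $\xi$ over $\G$ satisfies $G$-CBC and $G$-dummy group if and only if there are a function $F:\R\to\R$ with $F(0)=0$ and additive functions $\lambda_2,\lambda_3,\ldots$ such that
\begin{equation}
\xi(C;N,v)=v(C)+\sum_{i\in N\setminus C}\Bigl(F\bigl(\bar v(C\cup i)\bigr)-F\bigl(\bar v(C)\bigr)\Bigr)
+\sum_{\substack{T\subseteq N,\ T\cap C\ne\emptyset\\ |T\setminus C|\ge2}}\lambda_{|T\setminus C|}\bigl(d_v(T)\bigr).
\label{general}
\end{equation}
These functions are unique, since for every $i\in N$
\begin{equation}
\xi(i;N,xu_N)=\begin{cases}F(x),& n=2,\\ \lambda_{n-1}(x),& n\ge3.\end{cases}
\label{parameters}
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{cbc}, $G$-CBC is equivalent to \eqref{layers}. We claim that \eqref{layers} satisfies $G$-dummy group if and only if $V_0(C,v)=v(C)$ for all games $(C,v)$ and $V_r$ is an $r$-potential for each $r\ge1$. These conditions are clearly sufficient. Conversely, taking $N=C$ gives $V_0(C,v)=v(C)$. Let $C$ be a dummy group of $(C\cup R,v)$ with $r\ge1$, and suppose that $V_1,\dots,V_{r-1}$ are potentials of the corresponding orders. Then \eqref{layers} for $N=C\cup R$ reads $v(C)=v(C)+\Delta_RV_r(C,v)$. So $V_r$ is an $r$-potential, and the claim follows by induction.

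Substituting Proposition \ref{key} in \eqref{layers} and using \eqref{mobius}, we obtain \eqref{general}. Evaluating it at $xu_N$ gives \eqref{parameters}.
\end{proof}

If $F(x)=\beta_1x$ and $\lambda_r(x)=\beta_rx$, and we put $\beta_0=1$, then by \eqref{dividends} formula \eqref{general} becomes
\begin{equation}
\sum_{\substack{T\subseteq N\\ T\cap C\ne\emptyset}}\beta_{|T\setminus C|}\,d_v(T)=\sum_{S\subseteq N\setminus C}\omega^{n-c}_s\bigl(v(S\cup C)-v(S)\bigr),
\qquad
\omega^k_s=\sum_{j=0}^{k-s}(-1)^j\binom{k-s}{j}\beta_{s+j}.
\label{linear}
\end{equation}
The Shapley group value is the case $\beta_r=1/(r+1)$.

The next theorem gives the integral representation of Dubey {\it et al.} (1981), and of Marichal {\it et al.} (2007) for groups, without their additivity and symmetry assumptions. As in that literature we use Hausdorff's theorem (Feller, 1971, Section VII.3): a sequence with $\beta_0=1$ is the moment sequence of a probability measure on $[0,1]$, necessarily unique, if and only if $\omega^k_s\ge0$ for all $0\le s\le k$.

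\begin{theorem}
\label{semivalues}
A group value $\xi$ over $\G$ satisfies $G$-CBC, $G$-dummy group and $G$-positivity if and only if there is a probability measure $\mu$ on $[0,1]$ such that
\begin{equation}
\xi(C;N,v)=\sum_{S\subseteq N\setminus C}\Bigl(\int_0^1\tau^s(1-\tau)^{n-c-s}\,d\mu(\tau)\Bigr)\bigl(v(S\cup C)-v(S)\bigr).
\label{integral}
\end{equation}
\end{theorem}

\begin{proof}
Formula \eqref{integral} is \eqref{linear} with $\beta_r=\int\tau^r d\mu$, and its weights are non-negative. So it has the three properties.

Conversely, let $\xi$ have them, and write it as in \eqref{general}. By \eqref{parameters} and $G$-positivity, each $\lambda_r$ is non-negative on $[0,\infty)$. Being additive, it is non-decreasing and hence linear, say $\lambda_r(x)=\beta_rx$. Put $\beta_0=1$, $\beta_1=F(1)$ and $H(x)=F(x)-\beta_1x$, and define $\omega^k_s$ by \eqref{linear}. That identity, applied to a game in which $v(S\cup C)-v(S)=1$ for all $S$, shows that $\sum_s\binom ks\omega_s^k=1$.

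Let $C=\{1,2\}$, and let $Q$ be a set of $k\ge1$ further players. Take any $\delta:2^Q\to[0,\infty)$ and any $y$ with $|y|\le\delta(\emptyset)$. Put $L=\max\delta$ and define a game on $C\cup Q$ by
$$
v(S)=Ls,\qquad v(S\cup C)=Ls+\delta(S),\qquad
v(S\cup j)=\begin{cases}(\delta(\emptyset)-y)/2,&S=\emptyset,\\ Ls,&S\ne\emptyset,\end{cases}
$$
for $S\subseteq Q$ and $j\in C$. This game is monotonic. Moreover $\bar v(C)=y$, and $\bar v(C\cup i)=y+\delta(i)-\delta(\emptyset)$ for $i\in Q$. Hence $G$-positivity gives
\begin{equation}
\sum_{i\in Q}\Bigl(H\bigl(y+\delta(i)-\delta(\emptyset)\bigr)-H(y)\Bigr)+\sum_{S\subseteq Q}\omega^k_s\,\delta(S)\ge0.
\label{test}
\end{equation}

Take $y=0$ and let $\delta$ be the indicator of one set $S$ with $s\ge2$. We get $\omega^k_s\ge0$ for $s\ge2$, and therefore $\omega^k_0+k\omega^k_1\le1$. Next, for arbitrary $x$ and $y$, take $\delta(\emptyset)=|x|+|y|$, $\delta(i)=\delta(\emptyset)+x$ for all $i\in Q$, and $\delta=0$ elsewhere. Then \eqref{test} yields
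$$
H(y+x)-H(y)+\omega^k_1x\ge-\frac{|x|+|y|}{k}.
$$
Using this for the pairs $(x,0)$ and $(-x,x)$, we obtain $|H(x)+\omega^k_1x|\le2|x|/k$. Since $H(1)=0$, it follows that $\omega^k_1\to0$ as $k\to\infty$, and then that $H=0$.

Thus $\xi$ is given by \eqref{linear}, and \eqref{test} shows that all the $\omega^k_s$ are non-negative. Hausdorff's theorem provides $\mu$.
\end{proof}

We can now characterize the Shapley group value. The independence of the axioms is checked in the Appendix.

\begin{theorem}
\label{main}
The Shapley group value $\phi^g$ is the only group value over $\G$ that satisfies $G$-CBC, $G$-dummy group and any one of the following:
\begin{enumerate}[$(i)$]
\item $G$-coherence;
\item $G$-equal split;
\item $G$-SPB and $G$-positivity.
\end{enumerate}
\end{theorem}

\begin{proof}
We know that $\phi^g$ has all these properties. Let $\xi$ satisfy $G$-CBC and $G$-dummy group, so that \eqref{general} and \eqref{parameters} hold. In case $(ii)$, \eqref{parameters} gives $F(x)=x/2$ and $\lambda_r(x)=x/(r+1)$, whence $\xi=\phi^g$. In case $(i)$, all players of $(N,xu_N)$ have the same value by \eqref{parameters}, and these values add up to $\xi(N;N,xu_N)=x$. So $(ii)$ holds. In case $(iii)$, $\xi$ is linear by Theorem \ref{semivalues}, and $G$-SPB implies $(ii)$.
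\end{proof}

\begin{corollary}
\label{strong}
The Shapley group value is the only group value over $\G$ that satisfies $G$-dummy player, $G$-strong monotonicity, $G$-CBC, and either $G$-SPB or $G$-coherence.
\end{corollary}

\begin{proof}
In an additive game $w$ all players are dummies, so $\xi(C;N,w)=w(C)$. If $C$ is a dummy group of $v$, choose an additive $w$ with $w(C)=v(C)$. Applying $G$-strong monotonicity in both directions gives $\xi(C;N,v)=v(C)$. Comparing a monotonic game with the zero game gives $G$-positivity. Now use Theorem \ref{main}.
\end{proof}

\begin{remark}
\label{comparison}
Suppose that $\xi$ is linear, is invariant under permutations of the players, satisfies $G$-null player, and is unchanged when a null player outside the group leaves the game (null player out). Then
$$
\xi(C;N,v)=\sum_{T\subseteq N,\ T\cap C\neq\emptyset}d_v(T)\,\xi(C\cap T;T,u_T),
$$
and the last factor depends only on $T$ and $|C\cap T|$. So $\xi$ satisfies $G$-CBC by Proposition \ref{cbc}. Also, under $G$-dummy group, efficiency for singletons is the same as $G$-coherence. Hence Theorem \ref{main}$(i)$ implies the characterization of K\k{e}pczy\'nski and Skibski (2026): five of their seven axioms can be replaced by one of their consequences.
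\end{remark}

\begin{remark}
Flores {\it et al.} (2014) impose their null axiom on single players, whereas our dummy axiom concerns groups. Some such change is unavoidable when linearity is removed. The Appendix exhibits a group value other than $\phi^g$ that satisfies $G$-dummy player, $G$-CBC, $G$-SPB, $G$-equal split and $G$-coherence.
\end{remark}

\section{Potentials and twin players}
\label{potentials}

In this section we prove Proposition \ref{key}. The functions listed there are potentials. Indeed, if $C$ is a dummy group of $(C\cup i,v)$, then $\bar v(C\cup i)=\bar v(C)$. And \eqref{addpot} is an $r$-potential for every $r\ge1$, by \eqref{mobius}, \eqref{dividends} and the additivity of $\lambda$.

For the converse, we first show that an $r$-potential is determined by its values on games with $r+1$ players. We then find these values by induction on the number of players.

\subsection*{Reduction to games with $r+1$ players}

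Let $\emptyset\ne R\subsetneq M$. For each $k\in R$ choose a {\em twin} $k'\notin M$, different players having different twins, and write $J'=\{k':k\in J\}$. For $S\subseteq M$ and $I\subseteq R$ let
$$
S^I=(S\setminus I)\cup(S\cap I)'.
$$
The sets $S^I$ are exactly the subsets of $M\cup R'$ that contain no pair $\{k,k'\}$.

\begin{definition}
A game $w$ on $M\cup R'$ is {\em admissible} for $(M,R)$ if $\bar w(S^I)=\bar w(S)$ for all $I\subseteq R$, whenever $S\subseteq R$ or $S=M$. A function $f$ on $m$-person games has the {\em twin property of order $r$}, where $1\le r<m$, if
$$
\sum_{I\subseteq R}(-1)^{|I|}f(M^I,w)=0
$$
for all $R\subset M$ of cardinalities $r$ and $m$, every choice of twins, and every admissible $w$.
\end{definition}

\begin{lemma}
\label{twin}
For every $m>r$, an $r$-potential $V$ has the twin property of order $r$ on $m$-person games.
\end{lemma}

\begin{proof}
Let $w$ be admissible. The worths of coalitions that contain a pair $\{k,k'\}$ affect neither admissibility nor the subgames $(M^I,w)$. We may therefore change them so that
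$$
\bar w(M^I\cup J\cup J')=\bar w(M)+\bar w(J)\qquad(I,J\subseteq R).
$$
This is consistent, because the coalition on the left determines $J$, and for $J=\emptyset$ the equality already holds.

The complement of $M^I$ in $M\cup R'$ is $R^{R\setminus I}$. It has $r$ members, and its subsets are the sets $J^{R\setminus I}$ with $J\subseteq R$. Since $M^I\cup J^{R\setminus I}=M^I\cup J\cup J'$, admissibility gives
$$
\bar w\bigl(M^I\cup J^{R\setminus I}\bigr)=\bar w(M^I)+\bar w\bigl(J^{R\setminus I}\bigr).
$$
So every $M^I$ is a dummy group of $w$, and therefore
$$
\sum_{J\subseteq R}(-1)^{|J|}\,V(M^I\cup J\cup J',w)=0 .
$$
Multiply by $(-1)^{|I|}$ and sum over $I$. If $k\in J$, the set $M^I\cup J\cup J'$ does not depend on whether $k\in I$. Hence all terms with $J\ne\emptyset$ cancel, and what remains is the required identity.
\end{proof}

\begin{lemma}
\label{reduction}
Let $f$ be a function on $m$-person games with the twin property of order $r$, and let $2\le q\le m-r+1$. If $f$ vanishes on all games that have a dummy group of size $q$, then $f=0$.
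\end{lemma}

\begin{proof}
Given $(M,v)$, choose disjoint $R,B\subset M$ with $r$ and $q-1\geq1$ members. For $k\in R$ put $\gamma_k=v(M)-v(M\setminus(B\cup k))$. Define $w$ on $M\cup R'$ as follows. For $S\subseteq M$ and $I\subseteq S\cap R$,
$$
w(S^I)=\begin{cases}
v\bigl(S\setminus(B\cup k)\bigr)+\gamma_k,&\text{if } B\subseteq S,\ I\ne\emptyset\text{ and }k=\max I,\\
v(S),&\text{otherwise.}
\end{cases}
$$
All other coalitions have worth $0$. Then $w$ extends $v$, and $w(S^I)=v(S)$ if $S\subseteq R$ or $S=M$. In particular $w(k')=v(k)$, and $w$ is admissible.

Let $\emptyset\ne I\subseteq R$ and $k=\max I$. For $S\subseteq M\setminus(B\cup k)$ we have $w(S^I)=v(S)$ and $w(S^I\cup B\cup k')=v(S)+\gamma_k$. Thus $B\cup k'$ is a dummy group of size $q$ in $(M^I,w)$, and $f(M^I,w)=0$. The twin property now gives $f(M,v)=0$.
\end{proof}

\begin{lemma}
\label{rigid}
An $r$-potential that vanishes on all $(r+1)$-person games is zero.
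\end{lemma}

\begin{proof}
Let $m\ge r+2$ and suppose that the potential $V$ vanishes on games with fewer than $m$ players. If $(M,v)$ has a dummy group $C$ of size $m-r$, then $V(M,v)=\Delta_{M\setminus C}V(C,v)=0$. Apply Lemmas \ref{twin} and \ref{reduction} with $q=m-r$.
\end{proof}

We need one more consequence of the twin identities. Let $m\ge3$, write $M=K\cup\{a,b\}$ with $|K|=m-2$, and give twins to the members of $K$. We consider games $w$ on $M\cup K'$ such that
\begin{equation}
\bar w(S^I)=\bar w(S)\quad\text{for all }I\subseteq K,\text{ whenever }S\subseteq K\cup a\text{ or }S=M.
\label{strongadm}
\end{equation}
Such games are admissible for $(M,K)$.

\begin{lemma}
\label{local}
Let $W$ be a function on $m$-person games, $m\geq3$, with $\sum_{I\subseteq K}(-1)^{|I|}W(M^I,w)=0$ whenever \eqref{strongadm} holds. Then $W(M,v)$ does not depend on the worths of the coalitions of size $m-1$.
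\end{lemma}

\begin{proof}
It suffices to compare two games $v_1,v_2$ on $M$ that differ only at one such coalition, which we write as $M\setminus a=K\cup b$. For $e=1,2$, extend $v_e$ to a game $w_e$ on $M\cup K'$ by putting $w_e(S^I)=v_1(S)$ if $S\cap I\ne\emptyset$, and $w_e=0$ on coalitions that contain a pair of twins. The set $K\cup b$ is not a singleton, is not contained in $K\cup a$, and is not $M$. So both $w_1$ and $w_2$ satisfy \eqref{strongadm}. For $I\ne\emptyset$ they have the same subgame on $M^I$. Subtracting the two identities gives $W(M,v_1)=W(M,v_2)$.
\end{proof}

\subsection*{Games with $r+1$ players}

For $p\ge2$, let $\F_p$ be the set of functions $f$ on $p$-person games with the following properties.
\begin{enumerate}[$(A_1)$]
\item $f$ vanishes on games that have a dummy player.
\item $f$ has the twin property of order $p-1$.
\item Let $(N,v_1)$ and $(N,v_2)$ be $(p+1)$-person games that agree on all coalitions of size other than $p$. If $D_1$ is a dummy pair of $v_1$ and $D_2$ is a dummy pair of $v_2$, then
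$$
\sum_{h\in N\setminus D_1}f(N\setminus h,v_1)=\sum_{h\in N\setminus D_2}f(N\setminus h,v_2).
$$
\end{enumerate}

\begin{lemma}
\label{restriction}
The restriction of an $r$-potential $V$ to $(r+1)$-person games belongs to $\F_{r+1}$.
\end{lemma}

\begin{proof}
Recall that $V$ vanishes on games with at most $r$ players. So the definition of a potential with $c=1$ is $(A_1)$, and Lemma \ref{twin} gives $(A_2)$. With $c=2$ the definition says that $V(N,v)=\sum_{h\in N\setminus D}V(N\setminus h,v)$ for every dummy pair $D$ of an $(r+2)$-person game. By Lemmas \ref{twin} and \ref{local}, the left side does not depend on the worths of the coalitions of size $r+1$. This is $(A_3)$.
\end{proof}

\begin{lemma}
\label{descent}
Let $p\ge3$ and $f\in\F_p$. There is $g\in\F_{p-1}$ such that
\begin{equation}
f(M,v)=-g(M\setminus i,v)-g(M\setminus j,v)
\label{pair}
\end{equation}
whenever $\{i,j\}$ is a dummy pair of the $p$-person game $(M,v)$.
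\end{lemma}

\begin{proof}
{\it Step 1: construction of $g$.} Given a game $(P,u)$, players $k\in P$ and $z\notin P$, and $\gamma\in\R$, extend $u$ to a game $u^{k,z,\gamma}$ on $P\cup z$ by
$$
u^{k,z,\gamma}(S\cup z)=u(S),\qquad u^{k,z,\gamma}(S\cup\{k,z\})=u(S)+\gamma\qquad(S\subseteq P\setminus k).
$$
In this extension $\{k,z\}$ is a dummy pair, and $z$ is null once $k$ is removed. Every dummy group of $u$ that does not contain $k$ is still a dummy group. The construction commutes with the removal of a player other than $k$ and $z$.

For $|P|=p-1$ put $E(P,u;k,z,\gamma)=f(P\cup z,u^{k,z,\gamma})$. By $(A_1)$,
\begin{equation}
E(P,u;k,z,\gamma)=0\quad\text{if $u$ has a dummy player other than $k$.}
\label{Ezero}
\end{equation}

Let $\{i,j\}$ be a dummy pair of a $p$-person game $(M,v)$, and take $k\in M\setminus\{i,j\}$ and $z\notin M$. The game $w=v^{k,z,\gamma}$ on $N=M\cup z$ has the dummy pairs $\{i,j\}$ and $\{k,z\}$. Property $(A_3)$ with $v_1=v_2=w$ gives
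$$
f(N\setminus i,w)+f(N\setminus j,w)=f(N\setminus k,w)+f(N\setminus z,w).
$$
Since $z$ is null in $(N\setminus k,w)$, this means that
\begin{equation}
f(M,v)=E(M\setminus i,v;k,z,\gamma)+E(M\setminus j,v;k,z,\gamma).
\label{split}
\end{equation}

Apply \eqref{split} to $M=P\cup j$ and $v=u^{i,j,\delta}$. Player $j$ is null in $(M\setminus i,v)$, so the first term on the right vanishes by \eqref{Ezero}. Thus
$$
E(P,u;i,j,\delta)=E(P,u;k,z,\gamma)\qquad\text{whenever }i\ne k\text{ and }j\ne z.
$$
There are at least two players in $P$ and infinitely many outside it. Hence any two triples $(k,z,\gamma)$ are joined by a chain of such equalities, and $E$ depends on $(P,u)$ alone. Define $g(P,u)=-E(P,u;k,z,\gamma)$. Then \eqref{split} becomes \eqref{pair}. Choosing $k$ different from a given dummy player, we see from \eqref{Ezero} that $g$ satisfies $(A_1)$.

\medskip
{\it Step 2: an identity.} Let $M=K\cup\{a,b\}$ have $p$ members, and let $w$ satisfy \eqref{strongadm}. Add a twin $a'$ of $a$ and put, for $X\subseteq K\cup K'$,
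$$
w(X\cup a')=w(X\cup a),\qquad w(X\cup\{a',b\})=w(X)+w(M)-w(K).
$$
Coalitions containing both $a$ and $a'$ have worth $0$. For $I\subseteq K$,
$$
\bar w(K^I\cup\{a',b\})=\bar w(K^I)+w(M)-w(K)-w(a)-w(b)=\bar w(M).
$$
Together with \eqref{strongadm}, this shows that the extended game is admissible for $(M,K\cup a)$. So $(A_2)$ for $f$ gives
$$
\sum_{I\subseteq K}(-1)^{|I|}f(M^I,w)=\sum_{I\subseteq K}(-1)^{|I|}f(K^I\cup\{a',b\},w).
$$
In each game on the right, $\{a',b\}$ is a dummy pair. By \eqref{pair},
\begin{equation}
\sum_{I\subseteq K}(-1)^{|I|}\Bigl(f(M^I,w)+g(K^I\cup a',w)+g(K^I\cup b,w)\Bigr)=0.
\label{identity}
\end{equation}

\medskip
{\it Step 3: $g$ satisfies $(A_2)$.} Let $|K|=p-2$, and let $w$ be admissible for $(K\cup b,K)$. Add a new null player $a$. Then \eqref{strongadm} holds. Moreover $a$ is null in $(M^I,w)$ and $a'$ is null in $(K^I\cup a',w)$. By $(A_1)$ for $f$ and $g$, identity \eqref{identity} reduces to $\sum_I(-1)^{|I|}g(K^I\cup b,w)=0$.

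\medskip
{\it Step 4: $g$ satisfies $(A_3)$.} On $p$-person games define
$$
W(M,v)=f(M,v)+\sum_{h\in M}g(M\setminus h,v).
$$
Let $w$ satisfy \eqref{strongadm}, and extend it as in Step 2. Its restrictions are admissible for $(K\cup a,K)$ and for $(K\cup a',K)$. By Step 3, the alternating sums over $I\subseteq K$ of $g(K^I\cup a,w)$ and of $g(K^I\cup a',w)$ are both zero. For $h\in K$ the alternating sum of $g((M\setminus h)^I,w)$ is also zero, because its terms do not depend on whether $h\in I$. Thus \eqref{identity} says that $\sum_I(-1)^{|I|}W(M^I,w)=0$.

By Lemma \ref{local}, $W$ does not depend on the worths of the coalitions of size $p-1$. If $D$ is a dummy pair of $(M,v)$, then \eqref{pair} gives $W(M,v)=\sum_{h\in M\setminus D}g(M\setminus h,v)$. These two facts are $(A_3)$ for $g$.
\end{proof}

\begin{lemma}
\label{solve}
Let $f\in\F_p$. Then $f(M,v)=F(d_v(M))$ for some $F:\R\to\R$ with $F(0)=0$. If $p\ge3$, then $F$ is additive.
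\end{lemma}

\begin{proof}
Let $p=2$. Take games on $\{i,j\}$ and $\{i,k\}$, $j\ne k$, in which $i$ has the same worth and the grand coalition has the same dividend $x$. Extend both to a game $v$ on $\{i,j,k\}$ with $\bar v(\{i,j,k\})=x$. Then $\{i,j\}$ and $\{i,k\}$ are dummy pairs, and $(A_3)$ gives $f(\{i,j\},v)=f(\{i,k\},v)$. So $f$ is unchanged when one player is replaced by a new player with any individual worth, provided that the dividend is kept. Two such replacements take any two games with the same dividend to one and the same game on two new players. Hence $f(M,v)=F(d_v(M))$, and $F(0)=0$ by $(A_1)$.

Let $p\ge3$, and take $g$ from Lemma \ref{descent}. By induction $g(P,u)=F(d_u(P))$ with $F(0)=0$, and $F$ is additive if $p\ge4$. We show that it is also additive if $p=3$. Given $x,y\in\R$, define games $v_1,v_2$ on $\{1,2,3,4\}$ by
$$
v_e(12)=x,\qquad v_e(34)=y,\qquad v_e(13)=v_e(1234)=x+y\qquad(e=1,2),
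$$
$$
v_1(123)=v_1(124)=x,\qquad v_2(123)=v_2(134)=x+y,
$$
all other worths being zero. Then $\{1,2\}$ is a dummy pair of $v_1$, and $\{1,3\}$ is a dummy pair of $v_2$. By \eqref{pair},
$$
f(123,v_1)+f(124,v_1)=-F(x+y),\qquad f(123,v_2)+f(134,v_2)=-F(x)-F(y).
$$
The two left sides are equal by $(A_3)$, so $F$ is additive.

Now let $\{i,j\}$ be a dummy pair of a $p$-person game $(M,v)$. By \eqref{dividends}, $d_v(M)=-d_v(M\setminus i)-d_v(M\setminus j)$. Hence \eqref{pair} and additivity give $f(M,v)=F(d_v(M))$ for such games. The function $F(d_v(M))$ is the restriction of the $(p-1)$-potential \eqref{addpot} with $\lambda=F$, so it has the twin property of order $p-1$. Lemma \ref{reduction} with $q=2$, applied to the difference of the two functions, shows that they agree on all $p$-person games.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Let $V$ be an $r$-potential. By Lemmas \ref{restriction} and \ref{solve}, $V(M,v)=F(d_v(M))$ on $(r+1)$-person games, where $F(0)=0$ and $F$ is additive if $r\ge2$. On these games $V$ therefore agrees with the potential $F(\bar v(M))$ if $r=1$, and with the potential \eqref{addpot} for $\lambda=F$ if $r\ge2$. By Lemma \ref{rigid} they agree on all games.
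\end{proof}

\section{Conclusions}
\label{conclusions}

Coalitional balanced contributions compares a game only with its subgames, and the dummy group property refers to one game at a time. Neither mentions sums of games or permutations of players. Together they nevertheless force the form \eqref{general}, in which the only possible source of non-additivity is the function $F$ that describes two-person bargaining. Coherence, equal split or positivity each remove this source.

The proofs add new players to a game and assign arbitrary worths to the new coalitions. An infinite universe is indeed necessary for Theorem \ref{main}, as the Appendix shows. We have not determined whether the results remain true on subclasses such as the superadditive or the convex games.

\section*{Appendix}

We check that no axiom can be dropped from any of the three parts of Theorem \ref{main}.

\medskip\noindent
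{\bf $G$-dummy group.} For $T=\{i,j,k\}$ let $\rho(T,v)=\bar v(\{i,j\})\,\bar v(\{i,k\})\,\bar v(\{j,k\})$, and put
$$
\xi(C;N,v)=\phi^g(C;N,v)+\sum_{T\subseteq N,\ t=3,\ |T\cap C|=2}\rho(T,v).
$$
This value satisfies $G$-CBC by Proposition \ref{cbc}. The added sum vanishes for $c=1$, for $C=N$, and on pure bargaining games. So $G$-coherence, $G$-equal split and $G$-SPB hold. Since $\rho(T,v)=0$ when $T$ contains a dummy player, $G$-dummy player holds too. But $\xi\ne\phi^g$, as one sees from $C=\{1,2\}$ and $v=u_{\{1,2\}}+u_{\{1,3\}}+u_{\{2,3\}}$. This settles parts $(i)$ and $(ii)$.

For part $(iii)$ take $\xi(C;N,v)=\phi^g(C;N,v^2)$, where $v^2(S)=v(S)^2$. Squaring commutes with passing to subgames, fixes $u_N$ and preserves monotonic games. So $G$-CBC, $G$-SPB and $G$-positivity hold, while $\xi(N;N,2u_N)=4$.

\medskip\noindent
{\bf $G$-CBC.} Put $\xi(C;N,v)=\min_{S\subseteq N\setminus C}\bigl(v(S\cup C)-v(S)\bigr)$ if $c\ge2$ and $v\ne u_N$, and $\xi=\phi^g$ otherwise. This value satisfies $G$-dummy group, $G$-coherence, $G$-equal split, $G$-SPB and $G$-positivity. For $n=3$, $c=2$ and $v=2u_N$ it gives $0$, whereas $\phi^g$ gives $1$.

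\medskip\noindent
{\bf $G$-coherence, $G$-equal split and $G$-SPB.} The value $\xi(C;N,v)=v(C)$ satisfies $G$-CBC, $G$-dummy group and $G$-positivity.

\medskip\noindent
{\bf $G$-positivity.} Take \eqref{general} with $F(x)=x^2/2$ and $\lambda_r(x)=x/(r+1)$. It satisfies $G$-CBC and $G$-dummy group, and it differs from $\phi^g$ by \eqref{parameters}. It satisfies $G$-SPB, because $\bar u_N$ takes only the values $0$ and $1$, at which $F(x)=x/2$.

\medskip\noindent
{\bf The infinite universe.} Suppose that the universe is a finite set $N$ with $n\ge3$. Add $1$ to $\phi^g(C;N,v)$ whenever $c=2$ and $(N,v)$ is neither a pure bargaining game nor a game with a dummy pair. Leave all other values unchanged, including those of games on proper subsets of $N$. This changes only the coefficient $\alpha_2(N,v)$ in \eqref{alpha}. The resulting group value differs from $\phi^g$ and has all the properties named in Theorem \ref{main}.

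\end{document}
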